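\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{a4wide}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bC{\mathbb C}
\def\cF{\mathcal F}
\def\cI{\mathcal I}
\def\cP{\mathcal P}
\def\tr{\operatorname{tr}}
\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\dist{\operatorname{dist}}
\def\spec{\operatorname{sp}}
\def\free{\mathrm{free}}
\def\HS{\mathrm{HS}}

\begin{document}

\title[A short proof of strong convergence for tensor GUE]{A short proof of strong convergence for tensor GUE random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Collins and Yuan studied independent GUE matrices that each act on more than half of the sites of a multipartite system. They located the spectrum of linear combinations with self-adjoint matrix coefficients, and deduced strong asymptotic freeness when the number of sites does not grow too fast. Their argument rests on the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel.
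We give a short direct proof of both results, with a smaller error term.
On polynomials of low degree in the Gaussian entries, the creation parts of the matrices are almost isometries with orthogonal ranges. One polar decomposition then identifies them, up to a small error in norm, with the creation operators of the full Fock space.
\end{abstract}

\maketitle

\section{Introduction and statement of main result}

\subsection{Motivating considerations}

Independent GUE matrices converge to a free semicircular family, both in moments (Voiculescu \cite{Voi}) and in norm (Haagerup and Thorbj{\o}rnsen \cite{HT}). With quantum spin systems in mind, Collins and Yuan \cite{CY} considered GUE matrices that act on some of the legs of $(\bC^N)^{\otimes m}$ and trivially on the others. When each matrix occupies more than half of the legs, they obtained an explicit bound on the distance from the spectrum of the model to that of its free counterpart.

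Their proof computes two variance parameters and inserts them in a theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH}, which carries the difficulty. That theorem is proved by interpolating between the Gaussian matrix and larger matrices that approximate the free model, estimating high moments of the resolvent along the path, and applying Gaussian concentration. The linearization trick is then needed to reach polynomials. Later, Chen, Garza-Vargas and van Handel \cite{CGV} proved strong convergence for every fixed pattern of legs, using their polynomial method. For ordinary GUE matrices with positive coefficients, Collins and Yamagishi \cite{CYam} bound the two outer edges of the spectrum by Gaussian comparison.

In this note we prove the results of \cite{CY} directly. We regard the random matrices as multiplication operators on vector-valued polynomials in the Gaussian entries. We then show that, in low degree, these operators are small perturbations \emph{in operator norm} of a free semicircular family. Such a perturbation moves the spectrum only slightly, so the outer edges, the inner gaps and the norms of polynomials are all controlled at once. The argument needs no interpolation, resolvent estimate, concentration inequality or linearization. Its only inputs beyond linear algebra and elementary probability are the Fock model of semicircular elements and Jackson's theorem on polynomial approximation.

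Several ingredients have a history. The closest work we know is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}, who represent a Gaussian matrix by creation and annihilation operators on Hermite polynomials and derive norm bounds from this representation. We claim no novelty for the representation or for its use to bound norms. Lemma \ref{lem-cross} below is an elementary crossing estimate of the kind introduced in \cite{Tropp,BBvH}. That large matrix oscillators behave like the generators of a Cuntz algebra is familiar in physics \cite{HS}. Approximate Cuntz--Toeplitz relations, or their $q$-analogues, are used to prove strong convergence in \cite{Shl,CC}, for models whose creation operators are bounded. Correcting deformed creation operators by polar decomposition goes back to \cite{DN,JSW}, and our isometry $U$ is Popescu's Poisson kernel \cite{Pop}. What we add is the observation that this correction can be made for Gaussian matrices up to a large finite degree, and that this suffices to locate the whole spectrum.

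\subsection{Statement of the results and organization}

Let $N,m,k,d\ge1$, and let $J_1,\dots,J_k$ be subsets of $[m]=\{1,\dots,m\}$, not necessarily distinct, with $|J_i|>m/2$. Put
\[
 \alpha=\min_{1\le i\le k}(2|J_i|-m)\ge 1 .
\]
Take independent GUE matrices $X_{J_i}$ of size $N^{|J_i|}$, normalized by $\bE X_{J_i}^2=I$. We write
\[
 H_i=X_{J_i}\,\tilde\otimes_{J_i}\,I_N^{\otimes(m-|J_i|)}
\]
for the operator on $(\bC^N)^{\otimes m}$ that acts as $X_{J_i}$ on the legs in $J_i$ and as the identity on the others. Given self-adjoint $d\times d$ matrices $B_1,\dots,B_k$ and a free semicircular family $s_1,\dots,s_k$, set
\[
 X_N=\sum_{i=1}^kB_i\otimes H_i,\qquad
 X_\free=\sum_{i=1}^kB_i\otimes s_i,\qquad
 \sigma=\Big\|\sum_{i=1}^kB_i^2\Big\|^{1/2}.
\]

\begin{theorem}\label{thm-1}
In the setting above, let $t\ge0$ and $\varepsilon=800\,\sigma N^{-\alpha/2}\big(\sqrt{\ln(dN^m)}+t\big)$. Then
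\begin{equation}\label{eq-main}
 \bP\big(\spec(X_N)\subseteq\spec(X_\free)+[-\varepsilon,\varepsilon]\big)\ge1-e^{-t^2},
\end{equation}
and in particular
\begin{equation}\label{eq-norm}
 \bP\big(\|X_N\|>\|X_\free\|+\varepsilon\big)\le e^{-t^2}.
\end{equation}
\end{theorem}

The main theorem of \cite{CY} is the following consequence. The quantity written $\|\iota(B_i)\iota(B_i)^*\|$ in that paper equals $\Tr B_i^2$.

\begin{corollary}[{\cite[Theorem 1]{CY}}]\label{cor-1}
If $\|\sum_iB_i^2\|\le\Gamma$ and $\sum_i\Tr B_i^2\le\Theta$, then for every $t\ge0$, \eqref{eq-main} and \eqref{eq-norm} hold with
\[
 \varepsilon=900\,N^{-\alpha/4}\Gamma^{1/4}\Theta^{1/4}\big(\ln^{3/4}(dN^m)+t\big).
\]
\end{corollary}

Indeed, $\sigma^2\le\min(\Gamma,\Theta)$ gives $\sigma\le\Gamma^{1/4}\Theta^{1/4}$. Moreover $N^{-\alpha/2}\le N^{-\alpha/4}$, and $\ln^{1/2}D\le1.1\ln^{3/4}D$ for every integer $D\ge1$.

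Taking $t^2=2\ln(dN^m)$ in Theorem \ref{thm-1} and using the Borel--Cantelli lemma gives an almost sure statement.

\begin{corollary}\label{cor-2}
Let $m,k,d$, the $J_i$ and the $B_i$ depend on $N$, and suppose that $\sigma^2N^{-\alpha}\ln(dN^m)\to0$. Then for every $\epsilon>0$, almost surely,
$\spec(X_N)\subseteq\spec(X_\free)+(-\epsilon,\epsilon)$ for all large $N$.
\end{corollary}

The same method gives strong asymptotic freeness. It is proved in \cite[Theorem 2]{CY} under the stronger hypothesis $N^{-\alpha}m^3\ln^3N\to0$.

\begin{theorem}\label{thm-2}
Fix $k$. Let $m$ and the sets $J_i$, with $|J_i|>m/2$, depend on $N$ in such a way that $N^{-\alpha}m\ln N\to0$. Then for every non-commutative polynomial $P$, almost surely,
\[
 \lim_{N\to\infty}\|P(H_1,\dots,H_k)\|=\|P(s_1,\dots,s_k)\| .
\]
\end{theorem}

Section \ref{sec-prelim} fixes notation and collects the elementary facts we use. Theorems \ref{thm-1} and \ref{thm-2} are proved in Sections \ref{sec-1} and \ref{sec-2}. Section \ref{sec-open} discusses the hypothesis on the sets $J_i$.

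\section{Preliminaries}\label{sec-prelim}

Throughout, we write
\[
 n=N^m,\qquad D=dn,\qquad \kappa=N^{-\alpha}.
\]
The trace is $\Tr$, the normalized trace is $\tr$, and $\|M\|_\HS^2=\Tr M^*M$. The Euclidean norm of $x\in\bC^n$ is $|x|$, and inner products are linear in the second variable.

\subsection{Tensor products}

A GUE matrix of size $M$ can be written as $M^{-1/2}\sum_jg_jE_j$, where $(E_j)$ is any orthonormal basis of the self-adjoint matrices for $\|\cdot\|_\HS$ and the $g_j$ are independent standard real Gaussian variables. Hence there are disjoint index sets $\cI_1,\dots,\cI_k$ such that
\[
 H_i=\sum_{j\in\cI_i}g_jA_j,\qquad
 A_j=N^{-|J_i|/2}E_j\,\tilde\otimes_{J_i}\,I_N^{\otimes(m-|J_i|)},
\]
with all the $g_j$ independent. The $A_j$ are self-adjoint, and we use only two further properties:
\begin{equation}\label{eq-A}
 \sum_{j\in\cI_i}A_j^2=\bE H_i^2=I,\qquad
 \Tr(A_jA_l)=N^{m-2|J_i|}\delta_{jl}\quad(j,l\in\cI_i).
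\end{equation}
Note that $N^{m-2|J_i|}\le\kappa$.

\subsection{Free probability}

Let $\cF$ be the Hilbert space with an orthonormal basis $(e_w)$ indexed by the finite words in the alphabet $[k]$, including the empty word $\emptyset$. The operators $\ell_ie_w=e_{iw}$ are isometries whose ranges are orthogonal to each other and to $e_\emptyset$. The operators $s_i=\ell_i+\ell_i^*$ form a free semicircular family for $\tau(x)=\langle e_\emptyset,xe_\emptyset\rangle$, and $\tau$ is a faithful trace on the $C^*$-algebra they generate \cite[Section 2.6]{VDN}. In this algebra we therefore have
\begin{equation}\label{eq-faithful}
 \|x\|=\lim_{r\to\infty}\tau\big((x^*x)^r\big)^{1/2r}.
\end{equation}
The spectra and norms in our statements do not depend on the realization of the family, provided the state is faithful \cite[Lectures 3 and 4]{NS}. We use the realization above.

\subsection{Polynomials}

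Let $\cP_p$ be the finite-dimensional Hilbert space of $\bC^n$-valued polynomials of degree at most $p$ in the variables $g_j$, with $\langle f,f'\rangle=\bE[f^*f']$. Thus $\cP_0=\bC^n$, and we set $\cP_{-1}=\{0\}$. By Gaussian integration by parts, the adjoint of $\partial_j=\partial/\partial g_j$ is $\partial_j^*=g_j-\partial_j$. Since $\partial_j\partial_l^*=\delta_{jl}+\partial_l^*\partial_j$, we have
\begin{equation}\label{eq-ccr}
 \langle\partial_j^*f,\partial_l^*f'\rangle=\delta_{jl}\langle f,f'\rangle+\langle\partial_lf,\partial_jf'\rangle .
\end{equation}
The self-adjoint operator $\sum_j\partial_j^*\partial_j=\sum_j(g_j\partial_j-\partial_j^2)$ multiplies each monomial by its degree, up to terms of lower degree. Its eigenvalues on $\cP_p$ are therefore $0,1,\dots,p$, and its kernel is $\cP_0$. Consequently
\begin{equation}\label{eq-number}
 \|f-\bE f\|^2\le\sum_j\|\partial_jf\|^2\le p\|f\|^2\qquad(f\in\cP_p).
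\end{equation}
The same holds for scalar polynomials.

We also use Jackson's theorem \cite[Theorem 1.4]{Riv}: \emph{if $h$ is a real $1$-Lipschitz function on $[-K,K]$ and $\nu\ge1$ is an integer, there is a real polynomial $\phi$ of degree at most $\nu$ with $|\phi-h|\le6K/\nu$ on $[-K,K]$.}

\subsection{Matrix inequalities}

For operators $R_1,\dots,R_k$ between two Hilbert spaces, the \emph{row} $R=(R_1,\dots,R_k)$ is the operator $(f_i)\mapsto\sum_iR_if_i$. Writing $\sum_iB_i\otimes R_i$ as the row $(I\otimes R_i)$ times the column $(B_i\otimes I)$, we get
\begin{equation}\label{eq-row}
 \Big\|\sum_iB_i\otimes R_i\Big\|\le\sigma\|R\|.
\end{equation}
With $R_i=\ell_i$, this gives $\|X_\free\|\le2\sigma$.

\begin{lemma}\label{lem-cross}
Let $i,i'\in[k]$. For all vectors $x_l\in\bC^n$ $(l\in\cI_{i'})$ and $y_j\in\bC^n$ $(j\in\cI_i)$,
\[
 \Big|\sum_{j\in\cI_i,\ l\in\cI_{i'}}\langle A_jx_l,A_ly_j\rangle\Big|
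 \le\frac\kappa2\Big(\sum_l|x_l|^2+\sum_j|y_j|^2\Big).
\]
\end{lemma}

\begin{proof}
For $a,b\in[n]$, put $M_a=\sum_l\overline{x_l(a)}A_l$ and $M'_b=\sum_j\overline{y_j(b)}A_j$. In coordinates, the sum to be bounded is $\sum_{a,b,c}\overline{(M'_b)_{ca}}\,(M_a)_{cb}$. Its modulus is at most $\frac12\big(\sum_a\|M_a\|_\HS^2+\sum_b\|M'_b\|_\HS^2\big)$. By \eqref{eq-A}, $\|M_a\|_\HS^2\le\kappa\sum_l|x_l(a)|^2$ and $\|M'_b\|_\HS^2\le\kappa\sum_j|y_j(b)|^2$.
\end{proof}

\section{Proof of Theorem \ref{thm-1}}\label{sec-1}

The argument has three steps.

\medskip
{\bf Step 1. The creation parts are almost isometries with orthogonal ranges.}
For an integer $p\ge1$, define
\[
 L_i=\sum_{j\in\cI_i}A_j\partial_j^*:\cP_{p-1}\to\cP_p,\qquad\text{with adjoint}\qquad L_i^*=\sum_{j\in\cI_i}A_j\partial_j .
\]
Since $g_j=\partial_j^*+\partial_j$, we have $H_if=L_if+L_i^*f$ for $f\in\cP_{p-1}$.

\begin{lemma}\label{lem-almost}
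The row $L=(L_1,\dots,L_k):\cP_{p-1}^{\oplus k}\to\cP_p$ satisfies $\|L^*L-I\|\le(p-1)\kappa$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_k\in\cP_{p-1}$. By \eqref{eq-ccr} and the first identity in \eqref{eq-A},
\[
 \Big\|\sum_iL_if_i\Big\|^2-\sum_i\|f_i\|^2
 =\sum_{i,i'}\ \sum_{j\in\cI_i,\ l\in\cI_{i'}}\langle A_j\partial_lf_i,A_l\partial_jf_{i'}\rangle .
\]
Apply Lemma \ref{lem-cross} under the expectation, with $x_l=\partial_lf_i$ and $y_j=\partial_jf_{i'}$. The modulus of the right-hand side is then at most
\[
 \frac\kappa2\sum_{i,i'}\Big(\sum_{l\in\cI_{i'}}\|\partial_lf_i\|^2+\sum_{j\in\cI_i}\|\partial_jf_{i'}\|^2\Big)
 =\kappa\sum_i\sum_{j\in\cI_1\cup\dots\cup\cI_k}\|\partial_jf_i\|^2 .
\]
By \eqref{eq-number}, this is at most $(p-1)\kappa\sum_i\|f_i\|^2$.
\end{proof}

{\bf Step 2. Passing to the full Fock space.}
Below, operators on $\cF$ act on $\cF\otimes\cP_p$ through the first factor.

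\begin{lemma}\label{lem-embed}
Suppose that $p\kappa\le1$. There are an isometry $U:\cP_p\to\cF\otimes\cP_p$ and a row $R=(R_1,\dots,R_k)$ of operators on $\cF\otimes\cP_p$, with $\|R\|\le p\kappa$, such that the self-adjoint operators $\tilde s_i=s_i+R_i+R_i^*$ satisfy
\[
 UH_if=\tilde s_iUf\qquad(f\in\cP_{p-1}).
\]
Moreover, $U\xi=e_\emptyset\otimes\xi$ for $\xi\in\cP_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-almost}, $L^*L$ is invertible. So $V=L(L^*L)^{-1/2}$ is an isometry, and
\[
 \|L-V\|=\|(L^*L)^{1/2}-I\|\le\|L^*L-I\|\le p\kappa .
\]
Write $V=(V_1,\dots,V_k)$ with $V_i:\cP_{p-1}\to\cP_p$. Then $V_i^*V_{i'}=\delta_{ii'}I$, and $Q=I-\sum_iV_iV_i^*$ is an orthogonal projection with $QV_i=0$.

Each $V_i^*$ lowers the degree. Indeed, for $0\le r\le p$, the operator $L^*$ maps $\cP_r$ into $\cP_{r-1}^{\oplus k}$. This subspace is invariant under $L^*L$, hence under $(L^*L)^{-1/2}$, and $V^*=(L^*L)^{-1/2}L^*$. We may therefore define a linear map $U$ by induction on the degree:
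\begin{equation}\label{eq-U}
 Uf=e_\emptyset\otimes Qf+\sum_{i=1}^k\ell_iUV_i^*f .
\end{equation}
For $\xi\in\cP_0$ we have $V_i^*\xi=0$, so $U\xi=e_\emptyset\otimes\xi$. The $k+1$ terms in \eqref{eq-U} are orthogonal, so by induction
\[
 \|Uf\|^2=\|Qf\|^2+\sum_i\|V_i^*f\|^2=\|f\|^2 .
\]
Now let $f\in\cP_{p-1}$. Applying $\ell_i^*$ to \eqref{eq-U} gives $\ell_i^*Uf=UV_i^*f$, and replacing $f$ by $V_if$ in \eqref{eq-U} gives $UV_if=\ell_iUf$. Thus $s_iUf=U(V_i+V_i^*)f$.

Finally, put $R_i=U(L_i-V_i)\Pi U^*$, where $\Pi:\cP_p\to\cP_{p-1}$ is the orthogonal projection. Then $\|R\|\le\|L-V\|\le p\kappa$, and for $f\in\cP_{p-1}$,
\[
 \tilde s_iUf=U(V_i+V_i^*)f+U(L_i-V_i)f+U(L_i^*-V_i^*)f=UH_if. \qedhere
\]
\end{proof}

{\bf Step 3. From polynomials to the spectrum.}
If $\sigma=0$ there is nothing to prove, so by scaling we assume $\sigma=1$. Let $S=\spec(X_\free)\subseteq[-2,2]$ and $h(x)=\dist(x,S)$. For any real polynomial $q$,
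\begin{equation}\label{eq-trace}
 \bE\Tr q(X_N)^2=\sum_\xi\|q(X_N)\xi\|^2 ,
\end{equation}
where $\xi$ runs over an orthonormal basis of the $D$-dimensional space $\bC^d\otimes\cP_0$.

Suppose that $\deg q\le p$ and $p\kappa\le1$, and put $Y=\sum_iB_i\otimes\tilde s_i$. Lemma \ref{lem-embed}, applied repeatedly, gives $(I\otimes U)q(X_N)\xi=q(Y)(I\otimes U)\xi$, so that $\|q(X_N)\xi\|\le\|q(Y)\|$. By \eqref{eq-row}, $\|Y-X_\free\otimes I\|\le2p\kappa$. Both operators are self-adjoint, so $h\le2p\kappa$ on $\spec(Y)$. We conclude that
\begin{equation}\label{eq-key}
 \bE\Tr q(X_N)^2\le D\max\{q(x)^2:h(x)\le2p\kappa\}\qquad(\deg q\le p\le1/\kappa).
\end{equation}

Fix an integer $r\ge1$ and put $\delta=\sqrt{r\kappa}$. We claim that
\begin{equation}\label{eq-claim}
 \bP\big(h\le400\,\delta\text{ on }\spec(X_N)\big)\ge1-2De^{-2r}.
\end{equation}
We start with a crude bound. By Lemma \ref{lem-almost} with $p=r$ and by \eqref{eq-row}, we have $\|X_Nf\|\le2\sqrt{1+\delta^2}\,\|f\|$ for $f\in\bC^d\otimes\cP_{r-1}$. Hence \eqref{eq-trace} gives $\bE\Tr X_N^{2r}\le D(2\sqrt{1+\delta^2})^{2r}$. By Markov's inequality,
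\begin{equation}\label{eq-crude}
 \|X_N\|\le2e\sqrt{1+\delta^2}
\end{equation}
outside an event of probability at most $De^{-2r}$. If $\delta>1$, then \eqref{eq-crude} implies $h\le\|X_N\|+2\le10\,\delta$ on $\spec(X_N)$, and the claim follows.

If $\delta\le1$, then \eqref{eq-crude} implies $\|X_N\|\le8$. Let $\nu=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Jackson's theorem provides a real polynomial $\phi$ of degree at most $\nu$ with $|\phi-h|\le96\,\delta$ on $[-8,8]$. Apply \eqref{eq-key} with $q=\phi^r$ and $p=r\nu$, which is allowed because $p\kappa=\nu\delta^2\le\delta\le1$. The set $\{h\le2\delta\}$ lies in $[-4,4]$, and $|\phi|\le98\,\delta$ on it. So
\[
 \bE\Tr\phi(X_N)^{2r}\le D(98\,\delta)^{2r}.
\]
By Markov's inequality, $\|\phi(X_N)\|\le98e\,\delta$ outside a second event of probability at most $De^{-2r}$. Outside both events, every eigenvalue $\lambda$ of $X_N$ satisfies $h(\lambda)\le|\phi(\lambda)|+96\,\delta\le400\,\delta$. This proves \eqref{eq-claim}.

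For $D\ge2$, take $r=\lceil\ln D+t^2\rceil$. Then $2De^{-2r}\le e^{-t^2}$ and $\sqrt r\le2(\sqrt{\ln D}+t)$, so \eqref{eq-claim} gives \eqref{eq-main}. For $D=1$ we have $N=d=1$, so $X_N$ is a standard Gaussian variable and $S=[-2,2]$. In this case \eqref{eq-main} follows from $\bP(|X_N|>x)\le e^{-x^2/2}$. Since $X_N$ and $X_\free$ are self-adjoint, \eqref{eq-main} implies \eqref{eq-norm}. \qed

\section{Proof of Theorem \ref{thm-2}}\label{sec-2}

Write $H$, $s$ and $\tilde s$ for the three $k$-tuples. If $F$ is a non-commutative polynomial of degree at most $p$ and $p\kappa\le1$, Lemma \ref{lem-embed} gives
\begin{equation}\label{eq-F}
 UF(H)\xi=F(\tilde s)(e_\emptyset\otimes\xi)\qquad(\xi\in\bC^n).
\end{equation}
Since $\|s_i\|\le2$ and $\|\tilde s_i-s_i\|\le2p\kappa\le2$, replacing one letter at a time gives
\begin{equation}\label{eq-lip}
 \|F(\tilde s)-F(s)\|\le C_F\,p\kappa ,
\end{equation}
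where $C_F$ depends only on $F$.

\medskip
\emph{Upper bound.} Let $b\ge1$ bound the degree of $P$, and let $\epsilon>0$. Choose $c>0$ with $2bc\le1$ and $2bc\,C_P\le\epsilon$. Put $r=\lfloor c/\kappa\rfloor$, which is positive for large $N$, and $p=2br$. Using \eqref{eq-F} for $F=(P^*P)^r$ and \eqref{eq-lip} for $P$, we get
\[
 \bE\|P(H)\|^{4r}\le\bE\Tr F(H)^2\le n\|P(\tilde s)\|^{4r}\le N^m\big(\|P(s)\|+\epsilon\big)^{4r}.
\]
Therefore
\[
 \bP\big(\|P(H)\|>\|P(s)\|+2\epsilon\big)\le N^m\left(\frac{\|P(s)\|+\epsilon}{\|P(s)\|+2\epsilon}\right)^{4\lfloor cN^\alpha\rfloor}.
\]
This is summable in $N$, because $m\ln N=o(N^\alpha)$ and $\alpha\ge1$. By the Borel--Cantelli lemma, $\limsup_N\|P(H)\|\le\|P(s)\|$ almost surely.

\medskip
\emph{Lower bound.} Fix a polynomial $F$ and an integer $p\ge\max(1,\deg F)$. Take the inner product of \eqref{eq-F} with $U\xi=e_\emptyset\otimes\xi$ and average over an orthonormal basis of $\bC^n$. With \eqref{eq-lip}, this yields
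\begin{equation}\label{eq-mean}
 \bE\tr F(H)=\tau(F(s))+O(\kappa).
\end{equation}
By the product rule and the cyclicity of the trace, there are polynomials $F_1,\dots,F_k$, depending only on $F$, such that $\partial_j\tr F(H)=\tr(A_jF_i(H))$ for $j\in\cI_i$. By \eqref{eq-A}, the matrices $N^{|J_i|}A_j$, $j\in\cI_i$, are orthonormal for the normalized trace. So \eqref{eq-number}, Bessel's inequality and \eqref{eq-mean} give
\[
 \Var\big(\tr F(H)\big)\le\sum_i\sum_{j\in\cI_i}\bE\big|\tr(A_jF_i(H))\big|^2
 \le\sum_iN^{-2|J_i|}\,\bE\tr(F_i^*F_i)(H)=O(N^{-2}).
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, $\tr F(H)\to\tau(F(s))$ almost surely. Taking $F=(P^*P)^r$ for each fixed $r$, we obtain
\[
 \liminf_{N\to\infty}\|P(H)\|\ge\tau\big((P^*P)^r(s)\big)^{1/2r}\qquad\text{almost surely.}
\]
By \eqref{eq-faithful}, the right-hand side tends to $\|P(s)\|$ as $r\to\infty$. \qed

\section{Open questions and perspectives}\label{sec-open}

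The hypothesis $|J_i|>m/2$ was needed only for Lemma \ref{lem-cross} and for $\alpha\ge1$. It can be relaxed.

\begin{remark}
Suppose only that $\beta=\min_{i,i'}|J_i\cap J_{i'}|\ge1$. Then Theorems \ref{thm-1} and \ref{thm-2} hold with $\beta$ in place of $\alpha$. It suffices to prove Lemma \ref{lem-cross} with $\kappa=N^{-\beta}$.

Choose the bases $(E_j)$ to consist of tensor products of elements of one orthonormal basis on a single leg. Fix $i,i'$ and let $K=J_i\cap J_{i'}$. Then $A_j=T_aG_u$ for $j=(a,u)\in\cI_i$, and $A_l=T_bG'_v$ for $l=(b,v)\in\cI_{i'}$. Here $(T_a)$, $(G_u)$ and $(G'_v)$ are the coefficients of tensor GUE matrices on the disjoint sets of legs $K$, $J_i\setminus K$ and $J_{i'}\setminus K$. Matrices from different families commute, so
\[
 \sum_{j,l}\langle A_jx_l,A_ly_j\rangle=\sum_{a,b}\langle T_a\tilde x_b,T_b\tilde y_a\rangle,\qquad
 \tilde x_b=\sum_vG'_vx_{(b,v)},\quad\tilde y_a=\sum_uG_uy_{(a,u)} .
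\]
Since $\sum_v(G'_v)^2=I$, we have $|\tilde x_b|^2\le\sum_v|x_{(b,v)}|^2$, and likewise for $\tilde y_a$. Decompose the vectors along an orthonormal basis of the legs outside $K$. Lemma \ref{lem-cross} for a single GUE matrix of size $N^{|K|}$ applies to each component, with constant $N^{-|K|}\le N^{-\beta}$. Summing over the components gives the required inequality.
\end{remark}

Two situations lie outside the present argument.

(1) If $J_i$ and $J_{i'}$ are disjoint, then $H_i$ and $H_{i'}$ commute and the limit is no longer free. Strong convergence for a fixed pattern of legs is known in this case \cite[Theorem 9.8]{CGV}. Can it be obtained by correcting the $L_i$ to isometries that satisfy the corresponding commutation relations?

(2) We used that each $\bE H_i^2$ is the identity, and we have not reproved the theorem of \cite{BBvH} for an arbitrary Gaussian matrix. Does Lemma \ref{lem-embed} have an operator-valued version that gives that theorem?

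\end{document}
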